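# Characterizing Complete Tree Oracles for Register Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SL\* algorithm of Cassel, Howar, Jonsson and Steffen learns a register automaton when the target language is regular, and regularity depends on how tree queries are implemented. We ask when a single implementation makes every register automaton language regular, and answer this for theories with finitely many relations, equality among them. With the original axioms, required for every choice of representative data values, it is possible exactly for the homogeneous theories. We then replace the axioms by a coherence condition that still supports learning. If a query may inspect only words with the queried actions, such an implementation exists exactly when the action sequences accepted by every register automaton form a regular language. This holds for exclusive-or; for sequence numbers, one register can be handled and two cannot. With arbitrary tests, every effective theory has such an implementation, and its index and register count can be computably bounded exactly when equivalence is decidable.

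## 1 Introduction

Active automata learning builds a model of a component from tests. When the component handles identifiers, sequence numbers or time stamps, the model must store and compare data values, and register automata are a standard choice. Cassel et al. [4] learn them with the algorithm SL\*, which delegates everything specific to the data domain to a *tree oracle*. Given a concrete prefix $u$ and a sequence of actions $v$, the oracle returns a decision tree that says for which data values $v$ is accepted after $u$.

SL\* is guaranteed to terminate when the target is *regular*, meaning that the oracle's answers split the prefixes into finitely many classes. Every regular language is accepted by a register automaton [4, Theorem 1]. As Cassel et al. note, however, regularity depends on the implementation of tree queries. That implementation must be written before the target is known. So we ask: *for which theories does one implementation make every register automaton language regular?* We call such an implementation *complete*.

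In this paper, we give exact answers for theories with finitely many relations, including equality. Besides the tree oracles of [4], we consider *coherent* oracles, in which the subtree entered by a data value must be the answer for the extended prefix. These also support learning (Theorem 1).

| Oracles | An answer may depend on | A complete implementation exists |
|---|---|---|
| tree oracles, for all choices of representatives | continuations of $u$ by $v$ | iff the theory is extendable (Theorem 3) |
| coherent | all words with the actions of $uv$ | iff the theory cannot count (Corollary 1) |
| coherent, with computably bounded index and register count | any finitely many tests | iff equivalence is decidable (Theorem 5) |
| coherent | any finitely many tests | always (Theorem 5) |

A theory is *extendable* if indistinguishable words have indistinguishable extensions. It *cannot count* if the action sequences accepted by each register automaton form a regular language. The last two rows assume an effective theory.

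The second row follows from a criterion for arbitrary classes of register automaton languages (Theorem 2). Our constructions enumerate automata and are not meant for practical use. Some overhead is inherent: in the first row, one theory forces exponentially many registers for targets that need only two (Theorem 4).

**Illustrating example.** The running example of [4] is a protocol with sequence numbers and a window of size two. Consider instead one burst of unbounded size:

$$\mathcal L_{burst}=\{\,msg(d)\cdots msg(d+n)\;ack(d)\cdots ack(d+n)\;:\;d\in\mathbb Z,\ n\ge 0\,\}.$$

Two registers suffice. One holds the number of the last message. The other holds $d$, and later the last acknowledged number. The automaton accepts when the last message is acknowledged.

We show that $\mathcal L_{burst}$ is regular for no tree oracle, even one that knows the automaton. Dropping the axioms does not help as long as tests keep to the queried actions: no such implementation makes both $\mathcal L_{burst}$ and the empty language regular.

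**Main ideas.** For impossibility, we compare the answers that an implementation gives for two languages. If both are regular, the set of suffixes on which the answers differ takes only finitely many values as the prefix varies. For existence, we answer a query from the first automaton in a list that fits the tests. Finite index then follows once this choice is shown to be finite-state.

**Related work.** Myhill–Nerode theorems are known for register automata with equality or order [2], and for nominal automata [3], which can also be learned [14]. The states of a nominal automaton are abstract objects, whereas a decision tree must refer to stored inputs. The journal version [5] of [4] assumes a *weakly extendable* theory. Sec. 5 shows that this assumption is necessary if all register automaton languages are to have tree oracles. The successors of SL\* [6, 8] reduce the number of tests, the latest for equality only.

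Vaandrager and Midya [15] observe that integer addition is not weakly extendable. They obtain a Myhill–Nerode theorem for arbitrary theories, but for symbolic traces, which expose the guards of the target; see also [9]. Our implementations see only the language. Regularity of satisfiable constraint sequences, which underlies our notion of counting, has been used in synthesis [7].

We borrow three general techniques: identification by enumeration from Gold [10], consistency checks from Angluin [1], and the derivation of non-recursive size bounds from undecidability from Hartmanis [11].

**Outline.** Sec. 2 fixes notation, and Sec. 3 defines oracles and implementations. Sec. 4 treats local implementations, Sec. 5 the axioms of [4], and Sec. 6 unrestricted tests. Sec. 7 concludes.

## 2 Preliminaries

This section recalls the setting of [4].

**Theories.** A *theory* is a countably infinite domain $\mathcal D$ with a finite set $\mathcal R$ of relations, including equality. A *guard* is a conjunction of negated and unnegated relations over registers and a parameter $p$. An *atom* over a finite set of variables is a guard that decides every relation on every tuple of them. The theory is *effective* if $\mathcal D$ and its relations are computable and satisfiability of guards is decidable.

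**Data languages.** Let $\Sigma$ be a finite nonempty set of actions. A *data word* is a sequence $u=\alpha_1(d_1)\cdots\alpha_k(d_k)$, and $Acts(u)=\alpha_1\cdots\alpha_k$. For $v\in\Sigma^*$, let $[v]$ be the set of data words with actions $v$, and let $u[v]=\{uz:z\in[v]\}$.

The valuation $\nu_u$ maps $x_i$ to $d_i$. We identify the register $x_i$ with position $i$. A value $d$ satisfies a guard *after* $u$ if it does so under $\nu_u$. For a set $X$ of positions, the *atom of $d$ over $X$* is the atom over $X\cup\{p\}$ that $d$ satisfies after $u$.

We write $u\approx u'$ if the two words have the same actions and their values satisfy the same atom. A *data language* is a union of $\approx$-classes. A word $u$ is *extendable* if for all $u'\approx u$ and all $\alpha(d')$ there is a $d$ with $u\alpha(d)\approx u'\alpha(d')$. The theory is extendable if every word is. In model theory this property is called homogeneity.

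**Register automata.** A register automaton has finitely many locations. Each has a finite set of registers and is accepting or rejecting. A transition carries an action, a guard, and an assignment that fills the registers of its target from those of its source and from $p$.

A *simple* register automaton (SRA) has no initial registers, and all its runs over a word agree on acceptance. We may assume that SRAs are deterministic and total: split guards into atoms, prefer the first enabled transition, and add a rejecting sink. SRA languages are closed under Boolean operations.

Let $A_1,A_2,\dots$ list all automata over $\Sigma$ without initial registers, ordered by description length $|A|$ in bits, and each made deterministic in this way. An automaton $A$ has at most $|A|$ registers, and its position in the list is below $2^{|A|+1}$.

**Symbolic decision trees.** A symbolic decision tree is a tree-shaped register automaton that may have registers at its root.

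**Definition 1.** Let $V\subseteq\Sigma^*$ be finite. A *$(u,V)$-tree* for $\mathcal L$ is a symbolic decision tree such that

- its root registers are among $x_1,\dots,x_{|u|}$;
- the $i$-th transition of a path may only keep registers, drop them, and store $p$ in $x_{|u|+i}$;
- under $\nu_u$ it has a run over every $z\in[v]$ with $v\in V$, and each such run accepts iff $uz\in\mathcal L$. □

Trees are compared up to names of locations, and guards are compared as formulas. Our negative results also hold if logically equivalent guards are identified.

Let $\gamma$ be an injection from some positions of $u$ to positions of $u'$, defined on the root registers of a tree $T$. Then $\gamma T$ renames these registers by $\gamma$, and each $x_{|u|+i}$ to $x_{|u'|+i}$. The relation $T\simeq_\gamma T'$ of [4] is $\gamma T=T'$. We write $\gamma^+$ for $\gamma$ extended by $x_{|u|+1}\mapsto x_{|u'|+1}$.

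## 3 Oracles

In this section, we define oracles and implementations, and then show that coherent oracles suffice for learning.

**Regularity.** An *oracle* for $\mathcal L$ is any map that assigns a $(u,\{v\})$-tree $\mathcal O(u,v)$ to each $u$ and $v$. Let $X(u)$ be the set of registers at the root of some $\mathcal O(u,v)$. The *register count* of $\mathcal O$ is $\sup_u|X(u)|$.

We write $u\equiv u'$ if some bijection $\gamma:X(u)\to X(u')$, called a *witness*, satisfies $\gamma\mathcal O(u,v)=\mathcal O(u',v)$ for all $v$. The *index* of $\mathcal O$ is that of $\equiv$. If it is finite, we call $\mathcal O$ *regular*, and $\mathcal L$ regular for $\mathcal O$. The register count is then finite too.

**Tree oracles.** A *choice of representatives* gives, for every $u$ and every guard $g$ satisfiable after $u$, a value $d_u^g$ that satisfies $g$ after $u$. If $g'$ is stronger than $g$ and $d_u^g$ satisfies $g'$, we require $d_u^{g'}=d_u^g$. One such choice is to enumerate $\mathcal D$, in an order that may depend on $u$, and take the first satisfying value.

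**Definition 2 ([4]).** A *tree oracle* returns a $(u,V)$-tree $\mathcal O(u,V)$ for every $u$ and finite $V$, such that:

- **(T1)** If $V\subseteq V'$ and $\gamma\mathcal O(u,V')=\mathcal O(u',V')$, then $\gamma\mathcal O(u,V)=\mathcal O(u',V)$.
- **(T2)** If $V\subseteq V'$, every initial $\alpha$-guard of $\mathcal O(u,V)$ is implied after $u$ by an initial $\alpha$-guard of $\mathcal O(u,V')$.
- **(T3)** The subtree behind an initial $\alpha$-transition of $\mathcal O(u,V)$ with guard $g$ is $\mathcal O(u\alpha(d_u^g),\alpha^{-1}V)$, where $\alpha^{-1}V=\{v:\alpha v\in V\}$. In particular, $g$ is satisfiable after $u$. □

For tree oracles, regularity is defined with all finite sets $V$ in place of single suffixes. This implies regularity in the sense above.

**Definition 3.** An oracle is *coherent* if, whenever $d$ satisfies the guard of an initial $\alpha$-transition of $\mathcal O(u,\alpha v)$ after $u$, the subtree behind that transition is $\mathcal O(u\alpha(d),v)$. □

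Coherence imposes (T3) for every satisfying value, but permits guards that no value satisfies after the given prefix.

**Definition 4.** An *implementation* for a class $\mathcal C$ of SRA languages over $\Sigma$ assigns an oracle $\mathcal O_{\mathcal L}$ to each $\mathcal L\in\mathcal C$. It is

- *complete* if all these oracles are regular, and *coherent* if all are coherent;
- *prefix-local* if $\mathcal O_{\mathcal L}(u,v)$ depends only on $u$, $v$ and $\mathcal L\cap u[v]$, and likewise for sets $V$;
- *action-local* if $\mathcal O_{\mathcal L}(u,v)$ depends only on $u$, $v$ and $\mathcal L\cap[Acts(u)v]$;
- *black-box* if one algorithm computes $\mathcal O_{\mathcal L}(u,v)$ from $u$, $v$ and finitely many membership tests to $\mathcal L$. □

By default, $\mathcal C$ is the class of all SRA languages. Prefix-local implementations are action-local.

**Learning with a coherent oracle.** Let $\mathcal O$ be coherent, with finite index $n$ and register count $r$. Let $u_1,\dots,u_n$ represent the classes of $\equiv$.

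The learner keeps a prefix-closed set $U$ of data words and a set $V$ of suffixes, both initially $\{\epsilon\}$. Let $X_V(u)$ collect the root registers of $\mathcal O(u,v)$ for $v\in V$. A *match* from $u$ to $u'$ is a bijection $\gamma:X_V(u)\to X_V(u')$ with $\gamma\mathcal O(u,v)=\mathcal O(u',v)$ for all $v\in V$.

The learner checks two conditions, in this order, for all $u\alpha(d),u'\alpha(d')\in U$ and $v\in V$.

1. The root registers of $\mathcal O(u\alpha(d),v)$ lie in $X_V(u)\cup\{x_{|u|+1}\}$.
2. If a match $\gamma$ from $u$ to $u'$ turns the atom of $d$ over $X_V(u)$ into that of $d'$ over $X_V(u')$, then $\gamma^+\mathcal O(u\alpha(d),v)=\mathcal O(u'\alpha(d'),v)$.

On a failure it adds $\alpha v$ to $V$. By coherence, this enlarges $X_V(u)$ or $X_V(u')$, or else $\gamma$ stops being a match.

The first event increases $\sum_i|X_V(u_i)|$, so it occurs at most $nr$ times. For the second we count broken symmetries, as in [4]. Pad each $X(u_i)$ to size $r$, and consider all bijections between the padded sets that preserve the trees for $V$. They are closed under composition and inverse, and the event removes one of them. So it either disconnects two of the $u_i$ or at least halves the group at one of them. Hence always $|V|\le n(1+r+\log_2 r!)$.

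**Hypothesis construction.** When both conditions hold, the learner chooses one word $\bar u$ from each class of matching words in $U$, with $\epsilon$ chosen from its class. This word becomes a location with registers $X_V(\bar u)$, and it accepts iff $\bar u\in\mathcal L$. The initial location is $\epsilon$.

For each action $\alpha$ and atom $g$ over $X_V(\bar u)\cup\{p\}$, the learner looks for a word $u\alpha(d)\in U$ and a match $\gamma$ from $\bar u$ to $u$ such that $d$ satisfies $\gamma g$. If there are none, $g$ leads to a rejecting sink. Otherwise it takes a match $\delta$ from a location $\bar u'$ to $u\alpha(d)$. It adds a transition to $\bar u'$ with guard $g$ and assignment $\pi=(\gamma^+)^{-1}\delta$, reading $x_{|\bar u|+1}$ as $p$. Condition 1 makes $\pi$ well defined.

The learner submits this hypothesis and adds all prefixes of any counterexample to $U$.

**Correctness and complexity.** The *kind* of a word $w\alpha(e)$ consists of the $u_i$ equivalent to $w$, the action $\alpha$, and the atom of $e$ over $X(w)$, moved to $X(u_i)$ by a fixed witness. There are at most $t=n|\Sigma|a$ kinds, where $a$ is the number of satisfiable atoms over $r+1$ variables.

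Take a word whose nonempty prefixes all have kinds that occur in $U$. We claim that after each prefix $w$, the hypothesis is in a location $\bar u$ with valuation $\nu_w\circ\eta$, for a match $\eta$ from $\bar u$ to $w$.

Consider a step to $w\alpha(e)$, and let $w'\alpha(e')\in U$ have the same kind. Some witness $\theta$ for $w\equiv w'$ turns the atom of $e$ into that of $e'$. By coherence, $\theta^+$ restricts to a witness for the two extensions. Composing with $\theta$, we may thus assume $w\alpha(e)\in U$. The transition taken therefore does not lead to the sink. If it was built from $\gamma$ and $\delta$, then Condition 2, applied to $\eta\gamma^{-1}$, shows that $\eta^+\pi$ is a match from $\bar u'$ to $w\alpha(e)$. This proves the claim.

Since $\epsilon\in V$, the hypothesis is correct on all such words. So every counterexample brings a new kind into $U$, and we obtain the following.

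**Theorem 1.** *A language with a coherent oracle of finite index $n$ and register count $r$ is accepted by an SRA. It can be learned with at most $t+1$ equivalence queries and $(tm+1)\,n\,(1+r+\log_2 r!)$ tree queries, where $t$ is as above and $m$ bounds the length of counterexamples.* □

## 4 Local Implementations

This section determines the classes that have a complete action-local implementation. The criterion is that the action sequences on which two languages of the class differ always form a regular set.

**Necessity.** For two oracles $\mathcal O$ and $\mathcal O'$, let $\mathit{Dif}(u)=\{v:\mathcal O(u,v)\ne\mathcal O'(u,v)\}$.

**Lemma 1.** *If $\mathcal O$ and $\mathcal O'$ have finite indices $n,n'$ and register counts $r,r'$, then $\mathit{Dif}$ takes at most $nn'(r'+1)^r$ values.*

*Proof.* For each $u$ and each of the two oracles, fix a witness from the representative of the class of $u$ to $u$. Record the two classes. Record also which registers of the first representative and of the second are sent to the same position of $u$. There are at most $nn'(r'+1)^r$ records.

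Suppose that $u$ and $u'$ have the same record. Composing the fixed witnesses gives one witness from $u$ to $u'$ for each oracle. These two maps agree where both are defined, and their union $\theta$ is injective. Hence $\theta\mathcal O(u,v)=\mathcal O(u',v)$ and $\theta\mathcal O'(u,v)=\mathcal O'(u',v)$ for all $v$. It follows that $\mathit{Dif}(u)=\mathit{Dif}(u')$. □

Take a complete action-local implementation, two languages $\mathcal L,\mathcal L'$ of its class, and their oracles. Let $K=Acts(\mathcal L\,\triangle\,\mathcal L')$. For all $w\in\Sigma^*$,

$$w^{-1}K=\bigcup_{u\in[w]}\mathit{Dif}(u).$$

Indeed, if $wv\notin K$, the languages agree on $[wv]$, so by locality $v$ is in none of these sets. If $wv\in K$, the languages differ on some $uz$ with $u\in[w]$ and $z\in[v]$. The two trees for $(u,v)$ then treat $z$ differently, so $v\in\mathit{Dif}(u)$.

By Lemma 1, $K$ has finitely many left quotients and is regular.

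**Sufficiency.** After reading $u$, each register of an SRA $B$ *holds* the position of $u$ from which its value was copied. The *unfolding* of $B$ for $(u,v)$ starts in the location reached by $u$ and follows all paths with actions $v$. Each register is renamed to the position it holds. If $B$ agrees with $\mathcal L$ on $u[v]$, this is a $(u,\{v\})$-tree for $\mathcal L$.

Fix SRAs $B_1,\dots,B_k$, and suppose that $u$ and $u'$ lead each of them to the same location. An *alignment* of $u$ and $u'$ is a bijection between the held positions that sends the position held by each register after $u$ to the one it holds after $u'$. It exists iff the same pairs of registers share a position after $u$ and after $u'$. So being aligned is an equivalence of finite index.

**Lemma 2.** *Let $\sigma:\Sigma^*\to\{1,\dots,k\}$ be computed by a deterministic finite automaton with $q$ states, and let $B_{\sigma(w)}$ agree with $\mathcal L$ on $[w]$ for all $w$. Let $\mathcal O(u,v)$ be the unfolding of $B_{\sigma(Acts(u)v)}$ for $(u,v)$. Then $\mathcal O$ is a coherent regular oracle for $\mathcal L$. Its index and register count have bounds computable from $q$ and the $B_i$.*

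*Proof.* The queries $(u,\alpha v)$ and $(u\alpha(d),v)$ select the same automaton, which gives coherence. Suppose that $\gamma$ aligns $u$ and $u'$, and that their actions lead the finite automaton to the same state. Then $(u,v)$ and $(u',v)$ select the same automaton for every $v$, and $\gamma$ maps one unfolding to the other. Thus $u\equiv u'$. Finally, $X(u)$ contains only held positions. □

Now let $B_1,B_2,\dots$ be SRAs for the languages of a class $\mathcal C$ that meets the criterion. For $\mathcal L\in\mathcal C$, let $\sigma(w)$ be the least $i$ such that $B_i$ agrees with $\mathcal L$ on $[w]$. This depends only on $\mathcal L\cap[w]$.

If $B_k$ accepts $\mathcal L$, then $\sigma\le k$. Moreover, $\sigma(w)$ is determined by membership of $w$ in the regular sets $Acts(\mathcal L(B_i)\,\triangle\,\mathcal L)$ for $i<k$. So Lemma 2 applies. Over an effective theory, $\sigma(w)$ is found by testing one word from each $\approx$-class in $[w]$. We have proved:

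**Theorem 2.** *For a class $\mathcal C$ of SRA languages over $\Sigma$, the following are equivalent.*

1. *$\mathcal C$ has a complete action-local implementation.*
2. *$\mathcal C$ has a complete, coherent, action-local implementation.*
3. *$Acts(\mathcal L\,\triangle\,\mathcal L')$ is regular for all $\mathcal L,\mathcal L'\in\mathcal C$.*

*If the theory is effective and $\mathcal C$ is given by a computable list of SRAs, the implementation in (2) can be chosen black-box.* □

**Theories that cannot count.** A theory *cannot count* if $Acts(\mathcal L)$ is regular for every SRA language $\mathcal L$ over every $\Sigma$. The SRA languages include $\emptyset$ and are closed under $\triangle$, so Theorem 2 gives:

**Corollary 1.** *A theory has a complete action-local implementation for every $\Sigma$ iff it cannot count. The implementation can then be chosen coherent.* □

With the list $A_1,A_2,\dots$, the oracle above is defined for every data language, since each $\mathcal L\cap[w]$ is an SRA language. By Theorem 1, we thus get a full Myhill–Nerode theorem for theories that cannot count: a data language is accepted by an SRA iff this oracle has finite index.

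A theory cannot count if its automorphisms have finitely many orbits on $\mathcal D^k$ for every $k$. In that case the orbits of the states of an SRA form a nondeterministic finite automaton for $Acts(\mathcal L)$. This covers equality and dense order. It also covers $\mathbb N$ with the exclusive-or relation $x\oplus y=z$, where the orbit of a tuple is determined by its linear dependencies over $\mathbb F_2$. Counting depends only on which atoms are satisfiable, so $\langle\mathbb N,\{=,<\}\rangle$ cannot count either.

**Sequence numbers.** A *difference theory* has domain $\mathbb Z$ and finitely many relations $y=x+c$ or $y<x+c$, among them equality and $y=x+1$. It can count, as $\mathcal L_{burst}$ shows. We prove that one-register automata nevertheless meet the criterion.

Let $C$ bound all $|c|$, and take two one-register SRAs. Give every location a register, unused if necessary. Let $S(l,x,v)\subseteq\mathbb Z^{|v|}$ be the set of value sequences accepted with actions $v$ from location $l$ with register value $x$. Then $S(l,x+1,v)=S(l,x,v)+1$, where $1$ is added to all coordinates. Call a set $S$ *invariant* if $S+1=S$.

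**Lemma 3.** *If $S(l,x,v)=S(l',y,v)$ and $y-x\ge 2C+3$, then this set $S$ is invariant.*

*Proof.* We use induction on $|v|$; the empty suffix is trivial. Let $S_p=\{z:pz\in S\}$.

All inputs $p>x+C$ take the same transition from $l$. On this range, $S_p=K$ if the transition keeps $x$, and $S_p=K+p$ if it stores $p$, for a fixed set $K$. Likewise, on the range $p<y-C$, the transition from $l'$ gives $S_p=K'$ or $S_p=K'+p$. The two ranges cover $\mathbb Z$ and share two consecutive integers.

If both transitions store, then $K=K'$. If exactly one stores, the two shared integers show that $K=K'$ is invariant. If neither stores, then $K=K'$ is invariant by induction. In every case $S_p=K+p$ for all $p$, so $S$ is invariant. □

Let $E_v(l,l')=\{y-x:S(l,x,v)=S(l',y,v)\}$. By Lemma 3 and symmetry, this set is either $\mathbb Z$ or a subset of $[-2C-2,\,2C+2]$. So the table $E_v$ takes finitely many values.

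Two states agree on $[\alpha v]$ iff their successors under each $\alpha(p)$ agree on $[v]$. Hence $E_{\alpha v}$ is determined by $\alpha$ and $E_v$. Also, $E_v$ tells whether the two automata agree on $[v]$. A finite automaton that reads $v$ backwards therefore decides agreement, and Theorem 2 gives a sharp threshold.

**Corollary 2.** *Over a difference theory, the languages of one-register SRAs have a complete, coherent, action-local black-box implementation. If $|\Sigma|\ge2$, the languages of two-register SRAs have no complete action-local implementation.* □

## 5 Tree Oracles

We now turn to Definition 2. We show that it can be met for all targets and all representatives exactly in extendable theories, and then bound the cost in registers.

**Paths are runs.** Take a path from the root of $\mathcal O(u,V)$, and extend $u$ step by step with the representative of each guard on it. By (T3) and induction, the current subtree is always an answer for the current word, so the next representative exists. Hence every path is a run over its own word of representatives.

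It follows that $\mathcal O(u,\{v\})$ has an accepting path with actions $v$ iff $u[v]$ meets $\mathcal L$. So the set $F(u)=\{v:u[v]\cap\mathcal L\neq\emptyset\}$ depends only on the class of $u$. Since $w^{-1}Acts(\mathcal L)=\bigcup_{u\in[w]}F(u)$, we obtain:

**Proposition 1.** *If $\mathcal L$ is regular for some tree oracle, then $Acts(\mathcal L)$ is regular. In particular, the converse of [4, Theorem 1] fails for $\mathcal L_{burst}$, whatever tree oracle is used.* □

**Necessity.** Fix representatives for which every SRA language has a tree oracle. Call a word *canonical* if each of its values is the representative of its own atom over all earlier positions. By induction on length, an $\approx$-class contains at most one canonical word.

Let $w$ be any word. Its $\approx$-class is an SRA language, since an automaton can store all values. Take a tree oracle for this language and an accepting run of $\mathcal O(\epsilon,\{Acts(w)\})$ over $w$. Let $w^*$ be the word of representatives of that path. It is accepted, so $w^*\approx w$.

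The $i$-th value of $w^*$ is the representative of the $i$-th guard. Its own atom is a stronger guard that it satisfies, so it is also the representative of that atom. Thus $w^*$ is canonical, and every class has a canonical word.

Now let $u$ be canonical, let $u'\approx u$, and take $w=u'\alpha(d')$. Deleting the last symbol of $w^*$ leaves a canonical word in the class of $u$, which must be $u$. So $w^*=u\alpha(d)$ for some $d$, and *every canonical word is extendable*. The extension is again canonical, so the step can be repeated. This yields the weak extendability assumed in [5].

Any given word is canonical for some choice of representatives: for each of its proper prefixes, enumerate $\mathcal D$ starting with the next value of the word. So if tree oracles exist for every choice, the theory is extendable.

In some theories no choice works, because a whole class has no extendable word.

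- With equality and successor, the value sequences $(0,2)$ and $(0,3)$ are indistinguishable. Appending $1$ yields different atoms, both containing $p=x_1+1$. No word realizes both.
- With exclusive-or, $(1,2,4,7)$ and $(1,2,4,8)$ are indistinguishable. Appending $3$ yields different atoms, both containing $p=x_1\oplus x_2$. Again no word realizes both.

Exclusive-or therefore separates Definition 2 from Corollary 1.

**Construction.** Let the theory be extendable. Let $\sigma(u,v)$ be the least $j$ such that $A_j$ agrees with $\mathcal L$ on $u[v]$. Let $H_j(u)$ be the set of positions held by $A_1,\dots,A_j$ after $u$, with $H_0(u)=\emptyset$. Then

$$\sigma(u\alpha(d),v)\le\sigma(u,\alpha v),\qquad H_j(u\alpha(d))\subseteq H_j(u)\cup\{x_{|u|+1}\}.\tag{1}$$

List the registers of $A_1,A_2,\dots$ in order. Order positions by the first register that holds them, and put $p$ before all positions. Order atomic formulas by their greatest variable, then by relation, then lexicographically. For each $j$, the formulas over $H_j(u)\cup\{p\}$ form an initial segment.

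We define $\mathcal O(u,V)$ recursively. Let $J$ be the largest $\sigma(u,v)$ for nonempty $v\in V$, or $0$ if there is none.

- The root has registers $H_J(u)$. It accepts iff $\epsilon\in V$ and $u\in\mathcal L$.
- Go through the atomic formulas over $H_J(u)\cup\{p\}$ in order. Branch on a formula if both truth values are still possible after $u$, and skip it otherwise. The conjunctions along the branches are exclusive and their disjunction is a tautology. Each is satisfiable after $u$ and determines the atom of $p$ over $H_J(u)$.
- To each conjunction append one bracketed *tag* for each nonempty $v\in V$, in lexicographic order. The tag is $\big(p=p\wedge\bigwedge_{x\in H_{\sigma(u,v)}(u)}x=x\big)$.
- For each resulting guard and each $\alpha$ with $\alpha^{-1}V\neq\emptyset$, pick a satisfying value $d$ and add an $\alpha$-transition to $\mathcal O(u\alpha(d),\alpha^{-1}V)$.

By (1), the registers of each subtree are available. The tags are logically redundant and serve only (T1). They record which registers each suffix uses, which [6] achieves by keeping one tree per suffix.

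**Correctness and regularity.** A *$j$-similarity* from $u$ to $u'$ is an alignment for $A_1,\dots,A_j$ under which the held values satisfy the same atom. For each $j$, being $j$-similar has finite index. A $j$-similarity restricts to a $k$-similarity for each $k\le j$.

Let $\gamma$ be a $j$-similarity, and let $d$ and $d'$ have corresponding atoms over $H_j(u)$ and $H_j(u')$. Then each of the $j$ automata takes the same transition on $\alpha(d)$ as on $\alpha(d')$, and $\gamma^+$ restricts to a $j$-similarity of the extensions. By extendability, every $d$ has such a partner $d'$, and conversely. Induction on $|v|$ gives:

$$\text{two of }A_1,\dots,A_j\text{ agree on }u[v]\text{ iff they agree on }u'[v].\tag{2}$$

**Lemma 4.** *Let $\gamma$ be a $j$-similarity from $u$ to $u'$. Suppose that for each $v\in V$, one of $A_1,\dots,A_j$ agrees with $\mathcal L$ on both $u[v]$ and $u'[v]$. Then $\gamma\mathcal O(u,V)=\mathcal O(u',V)$, whichever values are picked in the two constructions.*

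*Proof.* We use induction on the greatest length in $V$. By (2), $\sigma(u,v)=\sigma(u',v)\le j$ for all $v\in V$. So both roots have the same $J$, and their registers and tags correspond. If $\epsilon\in V$, the automaton given for $\epsilon$ shows that the labels agree. The guards correspond, since $\gamma$ preserves the order of positions and the set of atoms that can be realized.

Let $d,d'$ be the values picked for corresponding guards. Then $\gamma^+$ restricts to a $J$-similarity from $u\alpha(d)$ to $u'\alpha(d')$. For $v\in\alpha^{-1}V$, we have $\sigma(u,\alpha v)\le J$, and $A_{\sigma(u,\alpha v)}$ agrees with $\mathcal L$ on both $u\alpha(d)[v]$ and $u'\alpha(d')[v]$. By induction, the subtrees correspond. □

With $u=u'$, the identity, and $j$ large, Lemma 4 shows that the picked values do not matter. This gives coherence, and (T3) for every choice of representatives. It also shows that the run over $z\in[v]$, for $v\in V$, ends at the root of an answer for $uz$. That root accepts iff $uz\in\mathcal L$, so $\mathcal O(u,V)$ is a $(u,V)$-tree.

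Let $V\subseteq V'$. Ignoring tags, the guard that a value satisfies in $\mathcal O(u,V')$ extends the one it satisfies in $\mathcal O(u,V)$. This gives (T2).

For (T1), we recover $\mathcal O(u,V)$ from $\mathcal O(u,V')$ as follows.

1. Delete the tags of $V'\setminus V$, and the $\alpha$-transitions with $\alpha^{-1}V=\emptyset$.
2. Delete the root registers that occur in no remaining tag, and the literals that mention them.
3. Make the root rejecting if $\epsilon\notin V$.
4. Treat the subtrees in the same way, and merge transitions that have become identical.

This procedure uses only the tree, $V$ and $V'$, and it commutes with renaming. So (T1) holds.

Finally, let $A_j$ accept $\mathcal L$. By Lemma 4, any two $j$-similar words are equivalent, so the oracle is regular. Its register count is at most $\max_u|H_j(u)|\le j\,|A_j|$. The construction is prefix-local because $\sigma$ is. We have proved:

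**Theorem 3.** *The following are equivalent.*

1. *The theory is extendable.*
2. *For every choice of representatives, every SRA language has a tree oracle.*
3. *There is a complete prefix-local implementation whose oracles are tree oracles for every choice of representatives.*

*In (3), one can achieve register count $2^{O(|A|)}$ for every $\mathcal L(A)$.* □

**The cost in registers.** With equality alone, an oracle can keep just the values that affect acceptance [2, 8]. We show that in general an exponential register count is unavoidable.

Consider the finite structures with a ternary relation $E$ such that $E(k,\cdot,\cdot)$ is an equivalence relation for every $k$. Read $E(k,x,y)$ as "$x$ and $y$ collide under the hash key $k$". These are the parameterized equivalence relations of model theory, in one sort.

Two such structures can be amalgamated over a common part. For a common key, take the transitive closure of the two relations. For any other key, put the additional elements in singleton classes. Fraïssé's theorem [12, Sec. 7.1] then gives a countable structure with exactly these finite substructures, in which every embedding of one of them extends to any of them that contains it. With equality added, we call this the *collision theory*. It is extendable.

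Let $\Sigma=\{0,1,put,key,get\}$ and $n\ge1$. For $b\in\{0,1\}^n$, let $\mathcal L_b$ consist of the words $y\,key(e)\,get(f)$ such that

- $y$ uses only the actions $0$, $1$ and $put$, and contains a $put$ directly preceded by the actions $b$; and
- $E(e,x,f)$ holds, where $x$ is the value of the first such $put$.

A string-matching automaton with two registers and $O(n)$ locations accepts $\mathcal L_b$.

Let $u$ be the concatenation, in lexicographic order, of the blocks $b\,put(d_b)$ for all $b$. The $d_b$ are distinct, and all symbols $0$ and $1$ carry one further value $d_*$. For $b<c$, let $y_{bc}$ spell $bc$ with the value $d_*$. Choose a new key $e_{bc}$ under which, among the values of $u$ and $e_{bc}$ itself, only $d_b$ and $d_c$ collide. Put

$$w_{bc}=u\,y_{bc}\,key(e_{bc}).$$

Choose representatives so that each value of $w_{bc}$ after $u$ comes first in the enumeration for the prefix preceding it. These requirements are compatible, because the $y_{bc}$ are distinct, have equal length, and carry only $d_*$. Different $n$ do not interfere, since $u$ starts with $0^n put$.

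Take a prefix-local implementation. The languages $\mathcal L_b$ and $\mathcal L_c$ agree on $w_{bc}[get]$, so they receive the same answer $T_{bc}$ to the query $(w_{bc},get)$. We claim that $T_{bc}$ has the position of $d_b$ or of $d_c$ as a root register.

To see this, choose new values $f$ and $f'$ that, as keys, make no distinct values among themselves and those of $w_{bc}$ collide. Under the keys in $w_{bc}$, let neither collide with any value of $w_{bc}$, except that $f$ collides with $d_b$ and $d_c$ under $e_{bc}$. Then $f$ and $f'$ have the same atom over the positions other than those of $d_b$ and $d_c$. Yet $get(f)$ must be accepted and $get(f')$ rejected. The claim follows.

Charge the pair $\{b,c\}$ to $b$ if $T_{bc}$ has the position of $d_c$, and to $c$ otherwise. There are $2^n(2^n-1)/2$ pairs, so some $b$ is charged at least $(2^n-1)/2$ times. The trees of these pairs contain the distinct positions of the partners of $b$.

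By coherence, or by (T3) with our representatives, each of these trees is a subtree of some $\mathcal O_{\mathcal L_b}(u,v)$. A position of $u$ can occur in a subtree only if it occurs at the root. So all these positions are in $X(u)$.

**Theorem 4.** *Over the collision theory, consider a prefix-local implementation whose oracles are coherent, or are tree oracles for the representatives above. For every $n$, its oracle for some language accepted with two registers and $O(n)$ locations has register count at least $(2^n-1)/2$.* □

## 6 Unrestricted Tests

Finally, we fix an effective theory and $\Sigma$, and let a query test arbitrary words. Completeness is then always attainable, and the question becomes its cost.

**Construction.** Let $\sigma(w)$ be the least $j$ such that $A_j$ agrees with $\mathcal L$ on all words of length at most $|w|$. It can be computed with one test per $\approx$-class of such words.

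Let $A_j$ be the first automaton that accepts $\mathcal L$. Choose $\ell$ so that each earlier automaton errs on a word of length at most $\ell$. Then $\sigma\le j$, and $\sigma(w)$ depends only on $\min(|w|,\ell)$. So Lemma 2 applies with $q=\ell+1$.

If equivalence of SRAs is decidable, then $j$ and $\ell$ can be computed from any automaton $A$ for $\mathcal L$. The index and register count are then bounded by a computable function of $|A|$.

**A bound decides equivalence.** Conversely, suppose that a coherent black-box implementation has such a bound. Given $A$, let $\mathcal L=\mathcal L(A)$ and compare $\mathcal O_{\mathcal L}$ with $\mathcal O_\emptyset$. Lemma 1 gives a computable bound $N$ on the number of values of $\mathit{Dif}$.

Suppose that $\mathcal L$ contains a word $w$, with prefixes $\epsilon=w_0,\dots,w_k=w$. Then $\epsilon\in\mathit{Dif}(w_k)$. By coherence, $v\in\mathit{Dif}(u\alpha(d))$ implies $\alpha v\in\mathit{Dif}(u)$. So each $\mathit{Dif}(w_i)$ is nonempty.

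Let $m_i$ be the least length of a member of $\mathit{Dif}(w_i)$. We have $m_k=0$ and $m_i\le m_{i+1}+1$. Hence all of $0,\dots,m_0$ occur among the $m_i$, and $m_0<N$. Thus if $\mathcal L\ne\emptyset$, the two oracles differ on some query $(\epsilon,v)$ with $|v|<N$.

Run the implementation on all these queries, answering every test negatively. It halts, since it is computing $\mathcal O_\emptyset$. Let $Q$ be the finite set of tested words. If $\mathcal L\cap Q=\emptyset$, the runs for $\mathcal L$ are the same, and so are the answers. Therefore $\mathcal L\neq\emptyset$ iff $A$ accepts a word in $Q$. This decides emptiness, and by Boolean closure it decides equivalence.

**Theorem 5.** *Every effective theory has, for each $\Sigma$, a complete coherent black-box implementation. It has one whose index and register count on $\mathcal L(A)$ are bounded by a computable function of $|A|$ iff equivalence of SRAs over $\Sigma$ is decidable.* □

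Over a difference theory, three registers $x,y,z$ simulate a two-counter machine with counters $x-z$ and $y-z$. The input supplies each incremented or decremented value, and the guard checks it. Halting of these machines is undecidable [13]. So sequence numbers have complete coherent black-box implementations, but none with a computable bound.

## 7 Conclusions

We have characterized the theories, among those with finitely many relations including equality, in which one implementation of tree queries makes all register automaton languages regular. The axioms of [4], for arbitrary representatives, correspond to extendability. Action-local tests correspond to the inability to count. For coherent black-box implementations over effective theories, computable bounds correspond to decidable equivalence.

Two questions remain. We do not know whether action-local tests can avoid the register overhead of Theorem 4. It would also be useful to replace enumeration by efficient constructions for exclusive-or and for one-register sequence numbers.

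## References

1. D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75(2):87–106, 1987.
2. M. Benedikt, C. Ley, and G. Puppis. What you must remember when processing data words. In *AMW*, 2010.
3. M. Bojańczyk, B. Klin, and S. Lasota. Automata theory in nominal sets. *Logical Methods in Computer Science*, 10(3), 2014.
4. S. Cassel, F. Howar, B. Jonsson, and B. Steffen. Learning extended finite state machines. In *SEFM*, 2014.
5. S. Cassel, F. Howar, B. Jonsson, and B. Steffen. Active learning for extended finite state machines. *Formal Aspects of Computing*, 28(2):233–263, 2016.
6. S. Dierl, P. Fiterău-Broștean, F. Howar, B. Jonsson, K. Sagonas, and F. Tåquist. Scalable tree-based register automata learning. In *TACAS*, 2024. arXiv:2401.14324.
7. L. Exibard, E. Filiot, and A. Khalimov. A generic solution to register-bounded synthesis with an application to discrete orders. arXiv:2205.01952, 2022.
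8. P. Fiterău-Broștean, B. Jonsson, K. Sagonas, and F. Tåquist. Leveraging restrictions to optimize register automata learning. arXiv:2611.25186, 2026.
9. B. Garhewal, F. Vaandrager, F. Howar, T. Schrijvers, T. Lenaerts, and R. Smits. Grey-box learning of register automata. arXiv:2009.09975, 2020.
10. E. M. Gold. Language identification in the limit. *Information and Control*, 10(5):447–474, 1967.
11. J. Hartmanis. On the succinctness of different representations of languages. *SIAM Journal on Computing*, 9(1):114–120, 1980.
12. W. Hodges. *Model Theory*. Cambridge University Press, 1993.
13. M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
14. J. Moerman, M. Sammartino, A. Silva, B. Klin, and M. Szynwelski. Learning nominal automata. In *POPL*, 2017.
15. F. Vaandrager and A. Midya. A Myhill-Nerode theorem for register automata and symbolic trace languages. arXiv:2007.03540, 2020.
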